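# Memory capacity of a confocal cavity QED network programmed by atomic positions

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic ensembles in a confocal cavity form an Ising network whose couplings are set by their positions. Marsh *et al.* proposed it as an associative memory, and used an external encoder because its stable states did not appear to be programmable. We determine how many random patterns can be stored without an encoder, by choosing the positions alone. We consider $N$ point-like ensembles with the ideal confocal coupling, within a radius of order $N^a$ mode waists, $a>0$. Every spin must have stability at least $N^b$ in every pattern, where $1/2<b<1$. For $b>2/3$, the capacity is asymptotically $\min\{4a,\,2a+1-b\}\log_2N$. For $b<2/3$, it is the larger of this value and $(4a+2-4b)\log_2N$. We prove that no placement does better and construct placements that reach these limits. When $a>1/2$, the capacity therefore jumps as the required stability crosses $N^{2/3}$.

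## I. INTRODUCTION

An associative memory is most useful when its operator can decide what it remembers. In the Hopfield model every coupling is adjustable, and of order $N$ prescribed patterns can be made stable [1,2]. A physical network usually has far fewer controls than couplings. Its useful capacity then depends on which energy landscapes those controls can reach.

Marsh *et al.* [3] studied a network in which this issue is acute. In confocal cavity QED (CCQED), ensembles at transverse positions $\mathbf r_i$ interact through $J_{ij}\propto\cos(2\mathbf r_i\cdot\mathbf r_j/w_0^2)$, where $w_0$ is the mode waist. Random placements have many metastable states. The authors regarded these states as non-programmable, and stored up to $N$ patterns by mapping patterns to them with an external linear encoder and decoder. This leaves open how much can be written into the cavity itself.

Related work has not answered that question. A later experiment, in another degenerate cavity geometry, recalled the native states of untrained couplings and found that atomic motion reinforces them [4]. Torggler *et al.* [5] programmed cavity-mediated couplings with many individually adjusted pumps. Closest to our constructions, Erba *et al.* [6] showed that a regular chain of atoms gives couplings of the form $\cos(2\pi pij/q)$, as in the deterministic spin glasses of Ref. [7]. They studied the glassy states of that matrix. We know of no earlier capacity bound or learning rule for prescribed patterns when the positions are the only controls.

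We work with point-like ensembles, the ideal cosine coupling and independent random patterns, as $N\to\infty$. The ensembles lie within radius $R=N^a$, and each spin must have stability $\lambda=N^b$, with $1/2<b<1$ and $b\ne2/3$. Up to factors $N^{o(1)}$, the largest number $P$ of storable patterns behaves as follows.

1. For $\lambda>N^{2/3}$, it satisfies $2^P=\min\{R^4,\ R^2N/\lambda\}$. The first term counts transverse modes, and the second comes from an uncertainty principle. A local rule attains this value: each ensemble is positioned using only its own $P$ bits.

2. For $\lambda<N^{2/3}$, a second mechanism becomes available. A vanishing fraction of the ensembles act as hubs that stabilize the rest, and the rest stabilize the hubs. Now $2^P$ is the larger of the previous value and $R^4N^2/\lambda^4$.

3. For $a>1/2$, the capacity is discontinuous at $\lambda=N^{2/3}$. The ratio of the capacities on the two sides approaches two at large $a$.

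Section II defines the model and states the capacity theorem. Section III proves the bound that applies to all placements, and Sec. IV constructs the optimal ones. Section V discusses the scope of the result. Appendices A–C derive the properties of the light field, the ensemble positions, and the supplementary statements on recall and programming.

## II. POSITION PROGRAMMING OF A CONFOCAL CAVITY

We measure lengths in units of $\sqrt\pi\,w_0$ and keep only the nonlocal coupling, as in Sec. IV of Ref. [3]. The energy of spins $s_i=\pm1$ is

$$
E=-\sum_{i<j}J_{ij}s_is_j,\qquad J_{ij}=\cos(2\pi\,\mathbf r_i\cdot\mathbf r_j),\qquad \mathbf r_i\in\mathbb R^2,\quad |\mathbf r_i|\le R. \tag{1}
$$

Let $\xi^1,\dots,\xi^P$ be independent uniform patterns in $\{\pm1\}^N$. We call $(\xi_i^1,\dots,\xi_i^P)$ the *word* of site $i$. A placement *stores the patterns with gap $\lambda$* if

$$
\xi_i^\mu\sum_{j\ne i}J_{ij}\xi_j^\mu\ \ge\ \lambda\qquad\text{for all } i,\mu. \tag{2}
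$$

This is Gardner's stability condition [2], with the couplings restricted to the form (1). The placement may depend on the patterns in any way.

A gap $\lambda=N^b$ with $b>1/2$ guarantees recall. Every energy-lowering single-spin dynamics, including the steepest descent of Ref. [3], corrects any set of fewer than $\lambda/2$ errors. Zero-temperature Metropolis–Hastings dynamics corrects independent errors at any fixed rate below $1/2$, with probability tending to one. Appendix C proves both statements.

Define

$$
c_0=\min\{4a,\ 2a+1-b\},\qquad c_1=4a+2-4b,\qquad
c_*=\begin{cases}c_0,& b>2/3,\\ \max\{c_0,c_1\},& b<2/3.\end{cases} \tag{3}
$$

**Theorem.** *Fix $a>0$, $c>0$ and $b\in(1/2,1)$ with $b\neq2/3$. Let $R=N^a$, $\lambda=N^b$ and $P=\lfloor c\log_2N\rfloor$.*

*(i) If $c>c_*$, then with probability tending to one no placement satisfies Eq. (2).*

*(ii) If $c<c_*$, then with probability tending to one some placement does, and a randomized polynomial-time procedure finds it.*

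For example, Ref. [3] locates the onset of Sherrington–Kirkpatrick behavior at widths of order $N^{1/4}$. Within that radius, the capacity is $(3/2-b+o(1))\log_2N$.

We write $\gamma=\lambda/N$, and "with high probability" means with probability tending to one. We use Hoeffding's inequality and the following bound for a binomial variable $X$:

$$
\Pr(X\ge2\,\mathbb EX+s)\le e^{-s}. \tag{4}
$$

It follows from $\mathbb E e^X\le e^{(e-1)\mathbb EX}$.

## III. LIMITS ON THE NUMBER OF PROGRAMMABLE MEMORIES

We first prove part (i). The light emitted in a stored pattern must be bright on enough of the plane to accommodate a sizable fraction of the $2^P$ possible words. The same ensembles that receive this light also emit it, and an uncertainty principle limits how large the bright region can be.

In this section, $X\lesssim Y$ means $X\le(\log N)^CY$ for large $N$, where $C$ depends only on $a,b,c$.

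### A. Waves and cells

A *wave* is a function on the disc $|\mathbf r|\le R$ given by a finite sum

$$
g(\mathbf r)=\sum_k\alpha_k\cos(2\pi\,\mathbf r\cdot\mathbf y_k),\qquad |\mathbf y_k|\le R,\qquad \sum_k|\alpha_k|\le1,
$$

with real coefficients. Pattern $\mu$ emits the wave $h_\mu(\mathbf r)=N^{-1}\sum_j\xi^\mu_j\cos(2\pi\mathbf r\cdot\mathbf r_j)$. For a storing placement and large $N$,

$$
\xi_i^\mu h_\mu(\mathbf r_i)\ge\gamma-1/N\ge0.9\gamma. \tag{5}
$$

A square grid of spacing $1/R$ divides the disc into $O(R^4)$ *cells*. We say that waves $g_1,\dots,g_P$ *display* a word $\zeta$ in a cell if some point $\mathbf r$ of the cell has $\zeta^\mu g_\mu(\mathbf r)\ge\gamma/2$ for all $\mu$. Appendix A derives three facts from standard results [8–10].

**(W1)** There is a fixed family $\mathcal G$ of waves, with $\log|\mathcal G|\lesssim\gamma^{-2}$, that approximates every wave uniformly to within $\gamma/100$.

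**(W2)** Any $P$ waves display at most $K$ words in a given cell, where $K\lesssim1$.

**(W3)** If $X$ and $Y$ are subsets of the disc, each with at most one point per cell, then for real $\alpha,\beta$ and an absolute constant $C$,

$$
\Big|\sum_{\mathbf x\in X,\,\mathbf y\in Y}\alpha_{\mathbf x}\beta_{\mathbf y}\cos(2\pi\mathbf x\cdot\mathbf y)\Big|\le CR^2\|\alpha\|_2\|\beta\|_2 .
$$

### B. Occupancy of bright regions

For a wave $g$, let $M_g(\tau)$ be the number of cells containing a point where $|g|\ge\tau$. Let $N_g(\tau)$ be the number of sites with $|g(\mathbf r_i)|\ge\tau$.

**Lemma 1.** *With high probability over the patterns, the following holds simultaneously for every storing placement, every wave $g$ and every $\tau\ge\gamma/10$:*

$$
N_g(\tau)\ \lesssim\ N2^{-P}M_g(\tau/2)+\min\{\gamma^{-2},\,M_g(\tau/2)\}. \tag{6}
$$

*Proof.* Take $g_0,g_1,\dots,g_P\in\mathcal G$ and an integer $j$ between zero and the number of cells. Order the cells by decreasing $\sup|g_0|$, breaking ties by a fixed rule. Let $W$ be the set of words displayed by $g_1,\dots,g_P$ in the first $j$ cells. By (W2), $|W|\le Kj$.

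These sets $W$ form a family that does not depend on the patterns. By (W1), the logarithm of its size is $\lesssim\gamma^{-2}$. For each $W$, the number of sites whose word lies in $W$ is binomial with mean $N2^{-P}|W|$. Equation (4) and a union bound show that, with high probability, all these numbers are at most

$$
2N2^{-P}|W|+D,\qquad\text{where } D\lesssim\gamma^{-2}.
$$

In the same way, each single word occurs at most $2N2^{-P}+P+\log N$ times. On both events, the number of sites with word in $W$ is at most

$$
2N2^{-P}Kj+\min\{D,\ (P+\log N)Kj\}. \tag{7}
$$

Now take a storing placement, a wave $g$ and $\tau\ge\gamma/10$. Let $g_0\in\mathcal G$ approximate $g$, and let $g_\mu\in\mathcal G$ approximate $h_\mu$. Let $j$ count the cells with $\sup|g_0|\ge0.9\tau$. Then $j\le M_g(\tau/2)$. Each site counted by $N_g(\tau)$ lies in one of these cells, and Eq. (5) shows that its word is displayed there. Equation (7) therefore gives Eq. (6). ∎

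### C. Reciprocity and the capacity bound

Assume that the event of Lemma 1 holds and that a storing placement exists. Put $A=M_{h_1}(0.45\gamma)$. By Eq. (5), $N_{h_1}(0.9\gamma)=N$, so Lemma 1 gives

$$
N\lesssim N2^{-P}A+\gamma^{-2}.
$$

Because $b>1/2$, the last term is smaller than $N$ by a power of $N$. Hence

$$
2^P\lesssim A=O(R^4). \tag{8}
$$

In each of these $A$ cells, choose a point $\mathbf y_k$ with $|h_1(\mathbf y_k)|\ge0.45\gamma$. Consider the wave sent back from these points,

$$
g(\mathbf r)=\frac1A\sum_{k=1}^A\operatorname{sgn}[h_1(\mathbf y_k)]\cos(2\pi\,\mathbf r\cdot\mathbf y_k).
$$

The symmetry of the coupling forces this wave to be bright at the ensembles:

$$
\sum_j|g(\mathbf r_j)|\ \ge\ \sum_j\xi_j^1g(\mathbf r_j)=\frac NA\sum_k|h_1(\mathbf y_k)|\ \ge\ 0.45\lambda. \tag{9}
$$

However, $g$ is bright in few cells. Pick one point with $|g|\ge\tau$ in each of $M_g(\tau)$ cells, and apply (W3) with the signs of $g$ as coefficients. This gives $\tau M_g(\tau)\le CR^2\sqrt{M_g(\tau)/A}$. By Eq. (8),

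$$
M_g(\tau)\lesssim V/\tau^2,\qquad V:=R^42^{-P}. \tag{10}
$$

The left side of Eq. (9) equals $\int_0^1N_g(\tau)\,d\tau$, and the range $\tau<\gamma/10$ contributes at most $\lambda/10$. On the remaining range we use Eqs. (6) and (10), together with

$$
\int_0^1\min\{\gamma^{-2},V/\tau^2\}\,d\tau\le\min\{\gamma^{-2},\ 2\sqrt V/\gamma\}.
$$

We obtain

$$
\lambda\ \lesssim\ \frac{NR^4}{\gamma\,4^{P}}+\min\Big\{\frac1{\gamma^{2}},\ \frac{R^2}{\gamma\,2^{P/2}}\Big\}. \tag{11}
$$

For large $N$, Eq. (8) requires $c\le4a$. In Eq. (11), the first term is smaller than $\lambda$ by a power of $N$ unless $c\le2a+1-b$. The second term is smaller by a power unless both $b\le2/3$ and $c\le4a+2-4b$. Every $c>c_*$ therefore contradicts Eq. (8) or Eq. (11). This proves part (i).

## IV. LEARNING RULES THAT REACH THE LIMIT

We now prove part (ii). It suffices to store at least $P$ patterns, since independent dummy patterns can be added. Probabilities below include both the patterns and the random choices of the rule. The parameter $\epsilon>0$ and the integers $k,f,d$ stay fixed as $N\to\infty$.

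### A. Arithmetic coordinates for the cavity plane

Choose distinct primes $p_1,\dots,p_k\equiv1\pmod4$ in $[N^\epsilon/2,N^\epsilon]$. They exist for large $N$ by the prime number theorem for arithmetic progressions. Each site will have a vector $x_i=(x_{i,1},\dots,x_{i,k})$, whose $l$th *block* is a pair $(u,v)\in\mathbb Z_{p_l}^2$. A block equal to $(0,0)$ is *blank*. With $\mathsf e(t)=e^{2\pi\mathrm it}$, put

$$
\chi_l\big((u,v),(u',v')\big)=\mathsf e\Big(\frac{uv'+u'v}{p_l}\Big),\qquad \chi=\prod_l\chi_l .
$$

We also divide the sites in advance among a fixed number of *roles*, writing $\rho_i$ for the role of site $i$. Each role $\rho$ has its own fixed prime $q_\rho\equiv1\pmod 4$, with $q_\rho>100$.

**Lemma 2.** *Give each site $i$ any vector $x_i$ and, for each role $\rho$, any $q_\rho$th root of unity $\omega_i(\rho)$. For large $N$, there is an explicit placement of radius $O(N^{k\epsilon/2})$ with*

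$$
J_{ij}=\operatorname{Re}\big[\omega_i(\rho_j)\,\omega_j(\rho_i)\,\chi(x_i,x_j)\big]. \tag{12}
$$

Appendix B gives the positions. They fit within the allowed disc whenever $k\epsilon<2a$.

We will draw the phases $\omega$ at random with prescribed means. Any $z$ with $|z|\le1/2$ is a possible mean, because it lies in the convex hull of the roots. If $0.7\le|z|\le0.8$, we can obtain mean $z$ using only roots within angle $\pi/3$ of $z$. Indeed, their convex hull contains the points in the direction of $z$ with moduli from $0.56$ to $0.99$. In this case we say that $\omega$ *follows* $z$.

### B. Writing patterns into blocks

Let $m=\lfloor\log_2(N^\epsilon/\log N)\rfloor$, and group the patterns into *chunks* of size $2m=(2\epsilon-o(1))\log_2N$. Partition each $\mathbb Z_{p_l}$ into $2^m$ classes whose sizes differ by at most one, and label the classes by $\{\pm1\}^m$.

To *write* a chunk in block $l$, a site takes its own $2m$ bits of that chunk. It draws $u$ uniformly from the class labeled by the first $m$ bits, and $v$ independently from the class labeled by the rest. Each bit is then a function of $u$ alone or of $v$ alone.

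Let $\pi_l$ be the resulting law of $(u,v)$ when the bits are uniform, and define

$$
w_l=\frac1{p_l^2\,\pi_l},\qquad \psi_l(u,v)=\mathsf e(-uv/p_l).
$$

Since $p_l/2^m\to\infty$, we have $w_l=1+o(1)$ uniformly. If a function $F$ depends on $u$ alone or on $v$ alone, then

$$
\mathbb E_{x'\sim\pi_l}\big[\chi_l(x,x')\,w_l(x')\psi_l(x')F(x')\big]=p_l^{-1}\,\overline{\psi_l(x)}\,F(x). \tag{13}
$$

To see this, note that $w_l$ makes the average uniform, and that

$$
\psi_l(x)\chi_l(x,x')\psi_l(x')=\mathsf e\big(-(u-u')(v-v')/p_l\big).
$$

Summing over the variable absent from $F$ forces the other variable to match. Equation (13) is the Fourier identity behind bent functions of Maiorana–McFarland type [11].

We use two ways of connecting a pair of roles $\rho,\rho'$.

**Switched off.** Each site of either role draws its phase toward the other role uniformly and independently. We allow $\rho=\rho'$. Given all words and vectors and the phases of site $i$, the terms $J_{ij}\xi^\mu_j$ from the other role are independent with mean zero.

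**Linked on a set $L$ of blocks.** We require that:

- in each block of $L$, both roles write the same chunk;
- different blocks of $L$ carry different chunks;
- in each block outside $L$, at least one of the two roles is blank.

Each site $i$ of either role draws its phase toward the other role so as to follow $\frac34\prod_{l\in L}w_l(x_{i,l})\psi_l(x_{i,l})$.

Take sites $i,j$ at opposite ends of a link. Condition on the word of $i$, its blocks in $L$ and its phase for this link. If pattern $\mu$ is carried by $L$, applying Eq. (13) in each block gives

$$
\mathbb E\big[\xi_i^\mu J_{ij}\xi_j^\mu\big]
=\frac34\operatorname{Re}\Big[\omega_i(\rho_j)\prod_{l\in L}\frac{\overline{\psi_l(x_{i,l})}}{p_l}\Big]\ \ge\ \frac38N^{-\epsilon|L|}. \tag{14}
$$

If $\mu$ is not carried by $L$, then $\xi_j^\mu$ is independent of $J_{ij}$ and the mean is zero. In either case, the terms for different $j$ are conditionally independent.

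For both kinds of connection, Hoeffding's inequality bounds the fluctuations. The contribution of one role to the left side of Eq. (2) is within $\sqrt N\log N=o(\lambda)$ of its conditional mean, except with probability $2e^{-(\log N)^2/2}$. With high probability, this holds for all sites, patterns and roles at once. It therefore suffices to compute means.

### C. A local rule with two layers

Let $f$ be the largest integer with $(f+4)\epsilon<\min\{2a,1-b\}$. Let $d$ be the largest with $(f+2d)\epsilon<2a$. For small $\epsilon$, we have $f\ge0$ and $d\ge2$.

Use $k=f+2d$ blocks, divided into a set $C$ of size $f$ and sets $A_1,A_2$ of size $d$. We store $f$ common chunks and $d$ private chunks. The roles are pairs $(\sigma,\kappa)\in\{1,2\}\times\{1,\dots,d\}$, with sizes differing by at most one. A site of role $(\sigma,\kappa)$ writes:

- the common chunks in $C$;
- all private chunks, in order, in $A_\sigma$;
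- a second copy of private chunk $\kappa$ in the $\kappa$th block of $A_{3-\sigma}$.

Its other blocks are blank.

For $\kappa\ne\kappa'$, the roles $(1,\kappa)$ and $(2,\kappa')$ both write in exactly $f+2$ blocks. These carry the common chunks and private chunks $\kappa,\kappa'$. Link the two roles on those blocks, and switch off all other pairs.

For every role and every pattern, at least one link of that role carries the pattern. By Eq. (14), every stability is $\Omega(N^{1-(f+2)\epsilon})$ with high probability, which exceeds $\lambda$. The number of patterns is $(2\epsilon(f+d)-o(1))\log_2N$. As $\epsilon\to0$,

$$
2\epsilon(f+d)=f\epsilon+(f+2d)\epsilon\ \longrightarrow\ \min\{2a,1-b\}+2a=c_0 .
$$

This proves part (ii) for $c<c_0$.

### D. Hub ensembles and the transition at $N^{2/3}$

The second term of Eq. (11) suggests another design. About $n$ hubs could supply the stabilizing field for all other sites, provided $n\ge\lambda$. The other sites could in turn impose prescribed fields of size about $N/\sqrt n$ on the hubs. Both fields can reach $\lambda$ when $\lambda<N^{2/3}$. We now carry out this design.

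Assume $b<2/3$ and $c_1>c_0$, as otherwise nothing remains to prove. Since $c_1<4a$, this gives $c_1>2a+1-b$, and hence $2a>3b-1>b$. Take $f$ largest, then $d$ smallest, and $k$ largest, subject to

$$
(f+2)\epsilon<2-3b,\qquad (f+d-4)\epsilon\ge1-b,\qquad k\epsilon<2a. \tag{15}
$$

As $\epsilon\to0$, we have $f\epsilon\to2-3b$, $d\epsilon\to2b-1$ and $(f+2d)\epsilon\to b$. For small $\epsilon$, therefore, $f,d\ge3$ and $f+2d\le k$. Choose disjoint sets of blocks $C,D_1,D_2$ of sizes $f,d,d$. We store $k-d$ chunks.

**Roles.** There are two bulk roles $B_1,B_2$. A site of $B_\sigma$ leaves $D_\sigma$ blank and writes all chunks in the other blocks, in a fixed order.

For each $\sigma$ and each block $l\notin C\cup D_\sigma$, there is a hub role $(\sigma,l)$ with

$$
n=\lfloor N^{2-2b-\epsilon}\rfloor
$$

sites. In the blocks $C\cup\{l\}$, such a hub writes the same chunks as $B_\sigma$. In $D_\sigma$ it holds an *address*, chosen below. Its other blocks are blank. Let $H_\sigma$ be the set of hubs with first index $\sigma$. The two bulk roles share the remaining $N-o(N)$ sites as equally as possible.

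Link $B_\sigma$ to each role $(\sigma,l)$ on $C\cup\{l\}$. These links do not involve the addresses, because $B_\sigma$ is blank on $D_\sigma$. The connections between $H_\sigma$ and $B_{3-\sigma}$ are specified below. All remaining pairs are switched off.

By Eq. (14), the links give each bulk site, in each pattern, a mean stability of at least

$$
\tfrac38\,nN^{-(f+1)\epsilon}=\Omega\big(N^{2-2b-(f+2)\epsilon}\big).
$$

This exceeds $\lambda$ by a power of $N$. The links give each hub a nonnegative mean.

**Addresses.** We arrange that any two hubs of $H_\sigma$ differ in at least three blocks of $C\cup D_\sigma$. Call two of these hubs close if they differ in at most two blocks of $C$. A given pair is close with probability $O(N^{-2\epsilon(f-2)})$, even after conditioning on one of them. By Eq. (4), with high probability every hub is close to

$$
O\big(N^{2-2b-2\epsilon f+3\epsilon}\big)
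$$

others. Here the exponent is positive, since $f\epsilon<1-b$.

Assign addresses one hub at a time. Avoid every address that differs in at most two blocks from the address of an earlier close hub. Each close hub excludes $O(N^{4\epsilon})$ choices, so $O(N^{2-2b-2\epsilon f+7\epsilon})$ are excluded in total. There are $\Omega(N^{2\epsilon d})$ addresses, and Eq. (15) gives $2\epsilon d\ge2-2b-2\epsilon f+8\epsilon$. A choice is therefore always available.

**Stabilizing the hubs.** Fix $\sigma$, and let $x$ be the random vector of a site in $B_{3-\sigma}$. Write $\zeta^\nu(x)$ for its bit in pattern $\nu$, and $l(\nu)$ for the block holding that bit. Define

$$
\phi_\nu(x)=\zeta^\nu(x)\prod_{l\notin D_{3-\sigma},\ l\ne l(\nu)}w_l(x_l).
$$

For $j,j'\in H_\sigma$, we claim that

$$
\mathbb E_x\big[\zeta^\mu(x)\,\phi_\nu(x)\,\chi(x,x_j-x_{j'})\big]=\delta_{jj'}\delta_{\mu\nu}. \tag{16}
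$$

The expectation factors over blocks. If $j\ne j'$, the hubs differ in some block of $C\cup D_\sigma$ other than $l(\mu)$ and $l(\nu)$. That block contributes the uniform average of a nontrivial character, which is zero. If $j=j'$ and $\mu\ne\nu$, block $l(\nu)$ contributes zero, because its bits are independent and unbiased. In the remaining case every factor is one.

Each hub $j\in H_\sigma$ draws $\omega_j:=\omega_j(B_{3-\sigma})$ uniformly and independently. Put

$$
S_\nu(x)=\sum_{j\in H_\sigma}\xi_j^\nu\,\omega_j\,\chi(x,x_j).
$$

There are $N^{O(1)}$ possible vectors $x$. By Hoeffding's inequality, with high probability the part of this sum from each hub role has modulus at most $\sqrt n\log N$, for all $x$ and $\nu$. It follows that $H_\sigma$ contributes only $o(\lambda)$ to any stability in $B_{3-\sigma}$, whatever phases those bulk sites choose.

Since $|\phi_\nu|\le2$ for large $N$, it also follows that

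$$
z(x)=\alpha\sum_\nu\phi_\nu(x)\overline{S_\nu(x)},\qquad \alpha=\big(8k^2m\sqrt n\log N\big)^{-1},
$$

satisfies $|z(x)|\le1/2$. Each site $i\in B_{3-\sigma}$ draws its phase toward every role in $H_\sigma$ with mean $z(x_i)$. This is a Hebbian prescription [1], applied to phases.

Condition on all variables of the hubs in $H_\sigma$. For $j\in H_\sigma$, Eqs. (12) and (16) give

$$
\mathbb E\big[\xi_j^\mu J_{ij}\xi_i^\mu\big]=\xi_j^\mu\operatorname{Re}\Big[\omega_j\,\mathbb E_x\big(z(x)\chi(x,x_j)\zeta^\mu(x)\big)\Big]=\alpha .
$$

The terms for different $i\in B_{3-\sigma}$ are conditionally independent. Their sum has mean at least $\alpha N/3=N^{b+\epsilon/2-o(1)}$, and its fluctuation is again at most $\sqrt N\log N$ with high probability, simultaneously for all $j,\mu$. All other contributions to a hub have nonnegative means. Every hub therefore satisfies Eq. (2), as does every bulk site.

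The number of stored patterns is $(2\epsilon(k-d)-o(1))\log_2N$. As $\epsilon\to0$,

$$
2\epsilon(k-d)\ \longrightarrow\ 4a-2(2b-1)=c_1 .
$$

Both rules only sample from, sum over or search sets of size $N^{O(1)}$, so they run in polynomial time. This completes the proof of the theorem.

## V. DISCUSSION

The confocal network can be programmed directly, but at polynomial radius and in our range of gaps it holds only logarithmically many random patterns. To leading order, $P$ never exceeds the binary logarithm of the mode count $R^4$. At large $a$, a gap above $N^{2/3}$ costs almost half of that allowance, while a gap below $N^{2/3}$ costs a small fraction of it.

Two elementary observations, proved in Appendix C, address other regimes. First, suppose each ensemble must occupy one of $T\ge2$ prescribed locations. Then recall from a fixed fraction of random errors limits the capacity to $O(\log T)$, with no gap assumption and for any dynamics determined by the couplings. With polynomially many locations, a linear capacity thus needs further adjustable resources, such as the encoder of Ref. [3]. Second, every symmetric matrix of couplings in $[-1,1]$ can be approximated entrywise to within $8\pi/B$ at radius $B^N$, for any integer $B\ge2$. Rescaled Hebbian and pseudoinverse couplings can therefore be approximated to any fixed accuracy at exponential radius.

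Our results are asymptotic and make no numerical prediction for present experiments. They leave open the boundary $b=2/3$ when $a>1/2$, and the sharp capacity for $b\le1/2$. The constructions assume the ideal coupling throughout the disc and impose no minimum separation between ensembles. Coincident ensembles can be separated by a sufficiently small displacement, and the symmetry $\mathbf r_i\to-\mathbf r_i$ moves all of them into one half-plane. A prescribed minimum separation could lower the capacity, although part (i) of the theorem would still apply.

## APPENDIX A: DERIVATION OF THE PROPERTIES OF WAVES

**(W1).** We use Maurey's sampling argument [8]. Let $\Lambda$ be a net of the disc with mesh $\gamma/(10^4R)$ and size $N^{O(1)}$. Given a wave, draw the function $\operatorname{sgn}(\alpha_k)\cos(2\pi\mathbf r\cdot\mathbf y_k)$ with probability $|\alpha_k|$, and the zero function otherwise. Average $n_0=\lceil C\gamma^{-2}\log N\rceil$ independent draws.

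For large $C$, Hoeffding's inequality shows that some outcome is within $\gamma/200$ of the wave at every point of $\Lambda$. Now move its frequencies to nearest points of $\Lambda$. The cosine is $2\pi R$-Lipschitz in each argument, so the error on the whole disc is at most

$$
\gamma/200+6\pi\gamma/10^4<\gamma/100 .
$$

There are at most $(2|\Lambda|+1)^{n_0}$ resulting functions. We take these as $\mathcal G$.

**(W2).** For $\mathbf r,\mathbf r_0$ in one cell and $|\mathbf y|\le R$, we have $|2\pi(\mathbf r-\mathbf r_0)\cdot\mathbf y|<9$. The Taylor polynomial of a wave about $\mathbf r_0$, of degree $\ell=\lceil\log N\rceil$, therefore has error at most $9^{\ell+1}/(\ell+1)!$ on the cell. This is less than $\gamma/2$ for large $N$.

Every displayed word is thus a sign vector, without zeros, of $P$ polynomials of degree at most $\ell$ in two variables. For $P\ge2$, Warren's theorem [9] bounds the number of such vectors by $(2e\ell P)^2\lesssim1$.

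**(W3).** We use the two-dimensional case of the double large sieve of Bombieri and Iwaniec [10]. For finite sets $X,Y\subset[-R,R]^2$, it states that

$$
\Big|\sum_{\mathbf x,\mathbf y}\alpha_{\mathbf x}\beta_{\mathbf y}\,\mathsf e(\mathbf x\cdot\mathbf y)\Big|^2\le C(1+R^2)^2\sum_{\|\mathbf x-\mathbf x'\|_\infty<1/(2R)}|\alpha_{\mathbf x}\alpha_{\mathbf x'}|\sum_{\|\mathbf y-\mathbf y'\|_\infty<1/(2R)}|\beta_{\mathbf y}\beta_{\mathbf y'}|,
$$

with $C$ absolute. With at most one point per cell, each point has at most nine partners in these sums. The sums are therefore at most $9\|\alpha\|_2^2$ and $9\|\beta\|_2^2$. Taking real parts gives (W3).

## APPENDIX B: DERIVATION OF THE ENSEMBLE POSITIONS

We prove Lemma 2. For each role $\rho$, write $\omega_i(\rho)=\mathsf e(t_{i,\rho}/q_\rho)$. Give site $i$ an extra block modulo $q_\rho$, equal to $(t_{i,\rho},1)$ if $\rho_i=\rho$ and to $(t_{i,\rho},0)$ otherwise. For sites $i,j$, the factors $\mathsf e((uv'+u'v)/q_\rho)$ of these extra blocks multiply to $\omega_i(\rho_j)\omega_j(\rho_i)$.

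Let $Q=O(N^{k\epsilon})$ be the product of all the primes $p_l$ and $q_\rho$, which are distinct for large $N$. For each prime $p\mid Q$, let $(u_{i,p},v_{i,p})$ be the corresponding block of site $i$. Put $U_i=\sum_pu_{i,p}Q/p$. By the Chinese remainder theorem, choose $V_i\equiv v_{i,p}\pmod p$ for all $p$. Then

$$
\mathsf e\Big(\frac{U_iV_j+U_jV_i}{Q}\Big)=\omega_i(\rho_j)\,\omega_j(\rho_i)\,\chi(x_i,x_j).
$$

Every prime factor of $Q$ is $1$ modulo $4$. Hence $2$ is invertible modulo $Q$, and there is an $\iota$ with $\iota^2\equiv-1\pmod Q$. Let $\mathbf z_i$ be the integer vector with coordinates in $(-Q/2,Q/2)$ such that

$$
\mathbf z_i\equiv\big(U_i+2^{-1}V_i,\ \ \iota\,(U_i-2^{-1}V_i)\big)\pmod Q .
$$

Expanding the product gives $\mathbf z_i\cdot\mathbf z_j\equiv U_iV_j+U_jV_i\pmod Q$. The positions $\mathbf r_i=\mathbf z_i/\sqrt Q$ therefore satisfy Eq. (12), and $|\mathbf r_i|\le\sqrt{Q/2}$.

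## APPENDIX C: RECALL AND PROGRAMMING IN OTHER REGIMES

**Arbitrary errors.** Fewer than $\lambda/2$ errors change each local field by less than $\lambda$. The energy-lowering flips are then exactly the flips of erroneous spins. This remains true until the pattern is restored.

**Independent errors.** Corrupt each spin with probability $\delta<1/2$. Give the sites independent uniform times $t_j\in[0,1]$, and consider the trajectory that repairs each error at its time.

Just after $t_j$, and conditional on $t_j$, the other sites are independently erroneous with a common probability at most $\delta$. Each local field, multiplied by its pattern bit, then has mean at least $(1-2\delta)\lambda-2$. The same holds initially. Hoeffding's inequality and a union bound show that, with high probability, all fields have the correct sign along the whole trajectory. In such states, zero-temperature Metropolis–Hastings dynamics repairs a uniformly chosen remaining error, so it can be coupled to follow this trajectory.

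**Finitely many locations.** Fix $0<\delta<1/2$ and put $r=\lfloor\delta N\rfloor$. Call a state recalled if the dynamics ends there with probability at least $1/2$ from a uniform cue at Hamming distance $r$. Summing these ending probabilities over all $2^N$ cues shows that one placement recalls at most $2^{N+1}/\binom Nr$ states. The probability that any of $T^N$ placements recalls all $P$ random patterns is therefore at most

$$
T^N\Big[2\Big/\binom Nr\Big]^P .
$$

This tends to zero when $P\ge C_\delta\log T$, for a sufficiently large constant $C_\delta$.

**Arbitrary couplings.** Let $J^*_{ij}\in[-1,1]$ be symmetric targets. For $i<j$, choose $d_{ij}\in\{0,\dots,B-1\}$ with $d_{ij}/B$ within $1/B$ of $(\arccos J^*_{ij})/2\pi$. Set $d_{ij}=0$ for $j\le i$. Place the ensembles on a line through the origin, at

$$
r_i=B^{-i}+\sum_{j=1}^Nd_{ij}B^{j-1}\le B^N .
$$

Modulo one, $r_ir_j$ is within $3/B$ of $(d_{ij}+d_{ji})/B$. Hence $|J_{ij}-J_{ij}^*|\le8\pi/B$ for all $i\ne j$.
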